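# The Exact Worst-Case Loss of Linear Scalar Coding Over MISO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case loss of scalar coding over open-loop multiple-input single-output channels is determined. Domanovitz and Erez, and also Wu, Ma and So, showed that randomly beamformed Alamouti modulation loses at most 0.39 bits/symbol. We prove a matching converse. For $M\ge2$ antennas, the smallest possible worst-case loss, over all channels and signal-to-noise ratios (SNRs), is exactly $\sum_{k=2}^{M-1}1/k-\ln(M/2)$ nats. This increases to $0.390\ldots$ bits as $M$ grows. The converse covers every randomized real-linear modulation, of any block length, even one that depends on the SNR. The receiver is arbitrary if the symbol rate is at most one. At higher symbol rates it is linear and treats residual interference as noise.

## I. Introduction

Consider a multiple-input single-output (MISO) link with $M\ge2$ transmit antennas. In each channel use the receiver observes

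$$y=\sqrt\rho\,h^Ts+z,$$

where the input $s\in\mathbb C^M$ has average power at most one, $z\sim\mathcal{CN}(0,1)$ is white noise, and $\rho$ is the SNR. The channel $h$ is constant, is known only to the receiver, and is normalized so that $\|h\|^2=M$. A white Gaussian input achieves the white-input (WI) mutual information

$$I_{\rm OPT}(\rho)=\ln(1+\rho)$$

on every such channel. Rates are in nats unless stated otherwise.

In scalar coding [1], the antennas are driven by a scalar code through a linear modulator. The price of this simplicity is measured by the worst-case (WC) gap. This is the supremum, over $h$ and $\rho$, of the difference between $I_{\rm OPT}$ and the rate of the scheme. It is also the loss in multicasting to receivers whose channels cover all directions.

Narula, Trott and Wornell [1] obtained a WC gap of at most 0.833 bits/symbol by randomized beamforming. Domanovitz and Erez [2] lowered the bound to 0.39 bits/symbol by sending Alamouti blocks [3] along two random orthonormal beams. They called this scheme isotropic randomly beamformed Alamouti (IR-BF-A). Wu, Ma and So [4] obtained the same constant for multicasting. These are achievability results. In [2], IR-BF-A is found to be the best of several known schemes, which leaves open whether some other linear modulation, perhaps one with very long blocks, does better.

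We show that none does, for the receivers specified in Section II: an arbitrary receiver at symbol rate at most one, or a symbolwise linear receiver at any symbol rate. The smallest WC gap is exactly

$$\Delta_M=\sum_{k=2}^{M-1}\frac1k-\ln\frac M2 . \tag{1}$$

Thus the upper bound of [2] becomes an equality for every $M$, and the constant 0.39 cannot be lowered. We also show that a fixed rate-one modulation is optimal at high SNR, on average over channel directions, only if it produces the same scalar channels as beamformed Alamouti modulation, up to a rotation of the symbols. We are not aware of an earlier matching converse for any $M\ge3$.

Section II defines the class of schemes, and Section III reviews earlier results. Section IV states the theorems and derives them from four lemmas, which are proved in the Appendix. Section V concludes.

## II. Scalar Coding

We write $A^*$ for the conjugate transpose, $\|A\|$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. The digamma function is $\psi$, so $\psi(2)=1-\gamma$ with $\gamma=0.5772\ldots$. The symbol $E_h$ denotes the uniform average over the sphere $\|h\|^2=M$.

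A *linear modulation* $C=(C_1,\dots,C_K)$, with $C_k\in\mathbb C^{M\times T}$, maps $K$ independent real standard Gaussian symbols $x_k$ to the block $\sum_kx_kC_k$ of $T$ channel uses [5]. Since the symbols are real, conjugation of complex symbols is allowed. Put

$$n=2T .$$

The symbol rate is $K/n$, and the power is $P(C)=\frac1T\sum_k\|C_k\|^2$. The received block is $\sqrt\rho\,V(h)x+z$, where $V(h)=[C_1^Th,\dots,C_K^Th]$. Define

$$H(h)=\begin{bmatrix}V(h)\\ \overline{V(h)}\end{bmatrix},\qquad G(h)=H(h)^*H(h)=2\operatorname{Re}\big(V(h)^*V(h)\big). \tag{2}$$

Then $H(h)$ is $n\times K$, and $E_h\operatorname{tr}G(h)=nP(C)$. We consider two kinds of reception.

**(a) Symbolwise linear reception, with any $K$.** The linear minimum mean-square error for $x_k$ is $m_k=[(I+\rho G)^{-1}]_{kk}$, and the signal-to-interference-plus-noise ratio (SINR) is $1/m_k-1$. Treating interference as noise gives the rate

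$$I_{\rm sym}=-\frac1n\sum_{k=1}^K\ln m_k .$$

The measure used in [2], which is $\ln(1+{\rm SINR})$ per complex symbol, is at most $I_{\rm sym}$. This follows from $-\ln\frac{m+m'}2\le-\frac12(\ln m+\ln m')$.

**(b) Arbitrary reception, with $K\le n$.** The rate is the full mutual information

$$I_{\rm joint}=\frac1n\ln\det(I+\rho G).$$

No other distribution of uncorrelated unit-variance symbols gives more.

A *scalar coding scheme* chooses, for each $\rho$, the integers $T$ and $K$, a reception of kind (a) or (b), and a random modulation $C$ with $E\,P(C)\le1$. The modulation is drawn anew for each block and is known to the receiver. The rate $I(\rho,h)$ is the expectation of $I_{\rm sym}$ or $I_{\rm joint}$ over $C$, and the WC gap is

$$\sup_{\rho>0}\ \sup_{\|h\|^2=M}\big(I_{\rm OPT}(\rho)-I(\rho,h)\big).$$

All schemes studied in [2] have $K\le n$ and belong to this class. Some limit on $K$ is needed in (b), because joint decoding with $T=1$ and $K=2M$ is ordinary vector coding and has no loss.

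## III. Review of Known Results

### A. Randomized Beamforming

Let $b$ be a uniformly distributed unit vector. Sending one complex symbol along $b$ gives a scalar channel with gain $|h^Tb|^2$, whose law does not depend on the direction of $h$. The WC gap increases to $\gamma$ nats, or 0.833 bits, as $M\to\infty$ [1].

### B. Randomly Beamformed Alamouti

IR-BF-A [2] sends an Alamouti block along a uniformly distributed orthonormal pair $b_1,b_2$. Here $K=n=4$ and $G=ZI$, where

$$Z=\tfrac12\big(|h^Tb_1|^2+|h^Tb_2|^2\big). \tag{3}$$

The variable $2Z/M$ is ${\rm Beta}(2,M-2)$, and equals 1 when $M=2$. Hence $E\ln Z=\ln(M/2)+\psi(2)-\psi(M)=-\Delta_M$. Since $u\mapsto\ln(1+\rho e^u)$ is convex,

$$E\ln(1+\rho Z)\ge\ln(1+\rho e^{-\Delta_M})\ge I_{\rm OPT}(\rho)-\Delta_M . \tag{4}$$

This is the bound of [2]. Moreover $\Delta_{M+1}-\Delta_M=1/M-\ln(1+1/M)>0$, so $\Delta_M$ increases to $\gamma-1+\ln2$. Some values follow.

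| $M$ | 2 | 3 | 4 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|---|
| $\Delta_M$ in bits | 0 | 0.136 | 0.202 | 0.298 | 0.344 | 0.390 |
| $e^{\Delta_M}$ in dB | 0 | 0.41 | 0.61 | 0.90 | 1.04 | 1.17 |

### C. Converse Results

Complex orthogonal designs [6] have symbol rate below one for $M\ge3$ [7], so their WC gap is infinite. This says nothing about non-orthogonal modulations. For single-symbol decodable designs of symbol rate $r$ in Rayleigh fading, Tanaka, Matsumoto and Uyematsu [8] bound the mutual information with one receive antenna by $r\ln(1+\rho/r)$. At $r=1$ this equals $I_{\rm OPT}$ and gives no positive gap.

## IV. Optimality of Randomly Beamformed Alamouti

**Theorem 1.** *There is a function $\delta(\rho)$, tending to 0 as $\rho\to\infty$, such that for every $M\ge2$ and every scalar coding scheme of Section II,*

$$\inf_{\|h\|^2=M}I(\rho,h)\le E_hI(\rho,h)\le I_{\rm OPT}(\rho)-\Delta_M+\delta(\rho).$$

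*The function $\delta$ does not depend on $M$, $T$, $K$ or the scheme. Consequently the smallest WC gap in this class is exactly $\Delta_M$, and IR-BF-A attains it.*

For a fixed modulation with $K=n$, the quantity $-\frac1nE_h\ln\det G(h)$ is the high-SNR limit of $I_{\rm OPT}-E_hI_{\rm joint}$. The second theorem identifies its minimizers.

**Theorem 2.** *Let $C$ be a fixed linear modulation with $K=n$ and $P(C)\le1$. Then*

$$\frac1nE_h\ln\det G(h)\le-\Delta_M .$$

*Equality holds if and only if there is a real orthogonal matrix $O$, independent of $h$, such that $O^TG(h)O$ is diagonal and each diagonal entry has the form (3) for some fixed orthonormal pair $b_1,b_2$.*

The proofs use three standard tools: Gaussian integration by parts for resolvents (see, e.g., [9]), Stein's characterization of the gamma law [10], and operator scaling [11].

### A. A Determinant Inequality

Call an $n\times n$ random matrix *split* if it is a finite sum

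$$H=\sum_a\big(g_aA_a+\bar g_aB_a\big),\qquad JA_a=A_a,\quad JB_a=-B_a,$$

where the $g_a$ are i.i.d. $\mathcal{CN}(0,1)$, the $A_a,B_a$ are deterministic, and $J$ is diagonal with entries $\pm1$. In words, each row is linear either in $g$ or in $\bar g$. When $K=n$, the matrix in (2) evaluated at a Gaussian channel is split.

Let $F$ run over the list of all $A_a$ and $B_a$. Call $H$ *normalized* if

$$E\,HH^*=\sum_FFF^*=2I,\qquad E\,H^*H=\sum_FF^*F=2I .$$

For normalized $H$ define the *imbalance* $\Omega=\frac12\sum_FF^*JF$. Then

$$\sum_aA_a^*A_a=I+\Omega,\qquad\sum_aB_a^*B_a=I-\Omega, \tag{5}$$

so $-I\preceq\Omega\preceq I$. Put $G=H^*H$ and, for $t>0$,

$$Q=(tI+G)^{-1},\quad R=(tI+HH^*)^{-1},\quad U=Q\Omega Q,\quad L=HUH^* .$$

We use five real functions of $t$:

$$\Phi=E\operatorname{tr}\big((2tI+G)Q^2-GQ\big),\qquad \xi=\sum_FE\|RF-FQ\|^2,$$

$$v=E\operatorname{tr}(JL),\qquad \Pi=E\operatorname{tr}(\Omega U),\qquad \beta=E\big(t^2\|U\|^2+\|L\|^2\big).$$

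The function $\Phi$ vanishes when the eigenvalues of $G$ have density $\lambda e^{-\lambda}$, as they do for Alamouti modulation. We also use the positive weights

$$\mu(t)=\frac{t-1+e^{-t}}{t^2},\qquad \nu(t)=\frac{1-(1+t)e^{-t}}t,\qquad w(t)=\frac{\nu(t)^2}{t\mu(t)} .$$

Direct differentiation gives

$$\mu'+\mu+\frac{2\mu}t=\frac1t,\qquad \nu+\nu'=\mu,\qquad (t\nu)'=te^{-t}. \tag{6}$$

**Lemma 1.** *For a normalized split matrix and all $t>0$,*

$$\Phi\ge v+\tfrac12t\xi, \tag{7}$$

$$v-v'\ge-t\Pi'-2\sqrt{\xi\beta}. \tag{8}$$

**Lemma 2.** *For a normalized split matrix with $E\ln\det G>-\infty$,*

$$\int_0^\infty\big(te^{-t}\Pi-2w\beta\big)\,dt\ge0.009\operatorname{tr}\Omega^2 .$$

If $\Omega=0$, then $v=0$ and (7) alone suffices for what follows. In general we have no pointwise control of the sign of $v$. Inequality (8) controls a weighted average of $v$, at a cost that is paid by the spare term $t\xi/2$ in (7).

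**Proposition 1.** *Every normalized split matrix satisfies*

$$E\ln\det G\le n\psi(2)-0.009\operatorname{tr}\Omega^2 .$$

*Proof.* We may assume $E\ln\det G>-\infty$. The decreasing function $r(t)=E\operatorname{tr}Q\le n/t$ then satisfies $\int_0^1r\,dt=E\ln\det(I+G^{-1})<\infty$. Hence $tr(t)\to0$ as $t\to0$. Since $-I\preceq\Omega\preceq I$,

$$|v|,\quad t|v'|,\quad t\Pi,\quad t\beta,\quad t^2|\Pi'|,\quad t^3|\Pi''|\quad\text{are all at most }6r(t). \tag{9}$$

Also $\mu\le\min(1/2,1/t)$ and $\nu\le\min(t/2,1/t)$. These bounds justify Fubini's theorem below, and they show that the integrations by parts involving $v$ and $\Pi$ have no boundary terms.

We first show that for $\lambda>0$,

$$\int_0^\infty\mu(t)\left(\frac{2t+\lambda}{(t+\lambda)^2}-\frac\lambda{t+\lambda}\right)dt=\psi(2)-\ln\lambda . \tag{10}$$

With $p(t)=\lambda/(t+\lambda)$, the bracket is $2/t+p'-p-2p/t$. By (6) and integration by parts, the integral over $(a,\infty)$ equals

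$$\mu(a)\big(1-p(a)\big)+\int_a^\infty\frac{1-e^{-t}}{t^2}\,dt-\ln\Big(1+\frac\lambda a\Big).$$

The middle term is $(1-e^{-a})/a+E_1(a)=1-\gamma-\ln a+o(1)$, where $E_1$ is the exponential integral. Letting $a\to0$ proves (10).

Now sum (10) over the eigenvalues of $G$ and take expectations. Using (6), (7) and (8),

$$
\begin{aligned}
n\psi(2)-E\ln\det G=\int_0^\infty\mu\Phi\,dt
&\ge\int_0^\infty\Big(\nu(v-v')+\tfrac12t\mu\xi\Big)dt\\
&\ge\int_0^\infty\Big(te^{-t}\Pi-2\nu\sqrt{\xi\beta}+\tfrac12t\mu\xi\Big)dt\\
&\ge\int_0^\infty\big(te^{-t}\Pi-2w\beta\big)\,dt .
\end{aligned}\tag{11}
$$

The last step minimizes the integrand over $\xi\ge0$. Lemma 2 completes the proof. ∎

The next lemma removes the normalization and gives a bound at finite SNR that is uniform in the dimension.

**Lemma 3.** *Every $n\times n$ split matrix with $E\|H\|^2\le n$ satisfies*

$$\frac1nE\ln\det(tI+H^*H)\le\psi(2)-\ln2+4t^{1/3},\qquad0\le t\le1 .$$

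### B. Symbol Rate at Most One

Fix a modulation with $K=n$ and $P(C)\le1$. A modulation with $K<n$ is padded with zero matrices, which changes neither rate. Write $g\sim\mathcal{CN}(0,I_M)$ as $g=\sqrt\zeta\,h$, where $\zeta=\|g\|^2/M$ and $h$ is uniform on the sphere and independent of $\zeta$. Put $c=e^{E\ln\zeta}=e^{\psi(M)}/M\le1$.

We have $G(g)=\zeta G(h)$, and $\ln\det(c\epsilon I+\zeta G(h))$ is convex in $\ln\zeta$. Hence

$$E\ln\det\big(c\epsilon I+G(g)\big)\ge n\ln c+E_h\ln\det\big(\epsilon I+G(h)\big),$$

with equality for $\epsilon=0$. Since $\psi(2)-\ln2-\ln c=-\Delta_M$, Lemma 3 gives

$$\frac1nE_h\ln\det\big(\epsilon I+G(h)\big)\le-\Delta_M+4\epsilon^{1/3},\qquad0\le\epsilon\le1 . \tag{12}$$

Taking $\epsilon=1/\rho$, we obtain for $\rho\ge1$

$$E_hI_{\rm joint}\le\ln\rho-\Delta_M+4\rho^{-1/3}. \tag{13}$$

### C. Higher Symbol Rates

When $K>n$, a linear receiver can separate at most $n$ symbols. The difficulty is that the separated set might vary with $h$ and so provide selection diversity. The following lemma shows that this gives no gain at high SNR, whatever the block length. For a set $\mathcal S$ of symbols, $G_{\mathcal S}$ denotes the corresponding principal submatrix of $G$.

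**Lemma 4.** *Fix a modulation with $K\ge n$ and $P(C)\le1$. Suppose that $\rho\ge e^2$ and $E_hI_{\rm sym}\ge\ln\rho-1$. Then there is a set $\mathcal S$ of $n$ symbols, independent of $h$, such that for all $\epsilon\in[1/\rho,1]$,*

$$E_hI_{\rm sym}\le\ln\rho+\frac1nE_h\ln\det\big(\epsilon I+G_{\mathcal S}(h)\big)+\epsilon+\frac{\ln(\epsilon\rho)}{\epsilon\rho}+\frac{50\ln(1/\epsilon)}{\log_2\ln\rho}.$$

*Proof of Theorem 1.* Fix $\varepsilon_0>0$. We claim that there is $\rho_0$, depending only on $\varepsilon_0$, such that every fixed modulation with $P(C)\le1$ satisfies

$$E_hI\le\ln\rho-\Delta_M+\varepsilon_0\qquad\text{for }\rho\ge\rho_0 . \tag{14}$$

For reception (b) this is (13). For reception (a), pad so that $K\ge n$. If $E_hI_{\rm sym}<\ln\rho-1$, then (14) holds because $\Delta_M<1$. Otherwise use Lemma 4 with $\epsilon=(\log_2\ln\rho)^{-3}$, and apply (12) to the modulation $(C_k)_{k\in\mathcal S}$. All error terms depend only on $\rho$ and tend to zero. This proves (14).

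Now let $C$ have arbitrary power. Using $C$ at SNR $\rho$ is the same as using $\sqrt{\rho/\rho'}\,C$ at SNR $\rho'=\rho P(C)+\rho_0$, and the rescaled modulation has power at most one. So its average rate is at most $\ln(\rho P(C)+\rho_0)-\Delta_M+\varepsilon_0$. Averaging over a random $C$ and using concavity,

$$E_hI(\rho,h)\le\ln(\rho+\rho_0)-\Delta_M+\varepsilon_0 .$$

As $\varepsilon_0$ is arbitrary, the required function $\delta$ exists. Letting $\rho\to\infty$ shows that every WC gap is at least $\Delta_M$, and (4) shows that IR-BF-A attains this value. ∎

### D. The Optimal Modulations

*Proof of Theorem 2.* The inequality is (12) with $\epsilon=0$. The stated form gives equality because $E_h\ln Z=-\Delta_M$.

Conversely, suppose equality holds. In this proof let $H=\sqrt2\,H(g)$ and $G=H^*H$. Then $E\|H\|^2\le2n$ and $E\ln\det G=n\psi(2)$. By homogeneity, Lemma 3 with $t=0$ says that every split matrix satisfies

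$$E\ln\det G\le n\psi(2)+n\ln\frac{E\|H\|^2}{2n}.$$

So $E\|H\|^2=2n$, and no rescaling that preserves $|\det H|$ and the split form can lower this energy. By the first paragraph of the proof of Lemma 3, $H$ is normalized.

Proposition 1 now gives $\Omega=0$, and hence $v=0$. By (7) and (11), $\Phi\ge t\xi/2\ge0$ and $\int\mu\Phi\,dt=0$. By continuity, $\Phi$ and $\xi$ vanish identically.

From $\xi=0$ we get $HH^*F=FG$ for every $F$ and every $g$. For any two coefficients $F_1,F_2$ it follows that

$$F_1^*F_2G=F_1^*HH^*F_2=GF_1^*F_2 .$$

Every value of $G$ is a linear combination of the products $F_1^*F_2$, so all values of $G$ commute. They are real symmetric, so a single real orthogonal $O$ diagonalizes them. By (2), the diagonal entries are Hermitian forms $g^*D_kg$ with $D_k\succeq0$, and normalization gives $\operatorname{tr}D_k=2$.

Expanding $\Phi=0$ in powers of $1/t$ up to $t^{-3}$ gives $E\operatorname{tr}G^2=6n$ and $E\operatorname{tr}G^3=24n$. On the other hand,

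$$E(g^*D_kg)^2=4+\operatorname{tr}D_k^2,\qquad E(g^*D_kg)^3=8+6\operatorname{tr}D_k^2+2\operatorname{tr}D_k^3 .$$

Thus $\sum_k\operatorname{tr}D_k^j=2n$ for $j=1,2,3$, and so $\sum_k\operatorname{tr}\big(D_k(D_k-I)^2\big)=0$. Each $D_k$ is therefore an orthogonal projection of rank two. Undoing the factor $\sqrt2$ gives (3). ∎

## V. Conclusion

The bound of Domanovitz and Erez is the exact worst-case loss of linear scalar coding for every number of antennas. Longer blocks, non-orthogonal modulation, unequal powers and adaptation to the SNR cannot reduce it. Neither can optimal decoding at symbol rate at most one, or a higher symbol rate with symbolwise linear reception. The converse concerns the worst case over the SNR. We have not shown that IR-BF-A is optimal at each fixed finite SNR.

## VI. Appendix

### A. Proof of Lemma 1

For a deterministic $Y\succ0$, put $Q=(Y+H^*H)^{-1}$, $W=QH^*$ and $N=I-HW$. The differential of $W$ with respect to $H$ is

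$$dW=Q\,(dH)^*N-W\,(dH)\,W .$$

In particular $W$ and its first derivatives in $g$ are bounded. We apply the Gaussian identities $E[g_af]=E[\partial f/\partial\bar g_a]$ and $E[\bar g_af]=E[\partial f/\partial g_a]$ to get

$$
\begin{aligned}
E\,g_a\operatorname{tr}(A_aW)&=E\operatorname{tr}(A_aQA_a^*N)-E\operatorname{tr}(A_aWB_aW),\\
E\,\bar g_a\operatorname{tr}(B_aW)&=E\operatorname{tr}(B_aQB_a^*N)-E\operatorname{tr}(A_aWB_aW).
\end{aligned}
$$

Adding and subtracting these, and summing over $a$, gives

$$E\operatorname{tr}(HW)=\sum_FE\operatorname{tr}(FQF^*N)-2\sum_aE\operatorname{tr}(A_aWB_aW), \tag{15}$$

$$E\operatorname{tr}(JHW)=\sum_FE\operatorname{tr}(JFQF^*N). \tag{16}$$

*Proof of (7).* Take $Y=tI$, so that $N=tR$. Since $H$ is square, $\operatorname{tr}R^2=\operatorname{tr}Q^2$. Expanding the squares in $\xi$ shows that the first sum in (15) equals $2tE\operatorname{tr}Q^2-t\xi/2$.

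Let $J_\pm=(I\pm J)/2$. Then $\operatorname{tr}(A_aWB_aW)=\operatorname{tr}(A_aWJ_-\cdot B_aWJ_+)$. By Cauchy–Schwarz and (5),

$$
\begin{aligned}
2\sum_a|\operatorname{tr}(A_aWB_aW)|&\le\sum_a\big(\|A_aWJ_-\|^2+\|B_aWJ_+\|^2\big)\\
&=\operatorname{tr}(WW^*)-\operatorname{tr}(\Omega WJW^*)=\operatorname{tr}(GQ^2)-\operatorname{tr}(JL).
\end{aligned}
$$

Substituting into (15), whose left side is $E\operatorname{tr}(GQ)$, gives (7).

*Proof of (8).* Take $Y=tI+s\Omega$ in (16) and differentiate at $s=0$. The derivatives of $Q$ and $N$ are $-U$ and $L$, and all derivatives are bounded uniformly in $H$ for $|s|<t/2$. Since $HW=I-N$, we get

$$v=\sum_F\sigma_F\,E\big[t\operatorname{tr}(FUF^*R)-\operatorname{tr}(FQF^*L)\big],$$

where $\sigma_F=\pm1$ is defined by $JF=\sigma_FF$.

Put $Z_F=RF-FQ$. Substitute $F^*R=QF^*+Z_F^*$ in the first trace and $FQ=RF-Z_F$ in the second. We have $\sum_F\sigma_FF^*F=2\Omega$ and $\sum_F\sigma_FFF^*=2J$. Taking real parts,

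$$v=2tE\operatorname{tr}(\Omega UQ)-2\operatorname{Re}E\operatorname{tr}(RJL)+\sum_F\sigma_FE\langle Z_F,\ tFU+LF\rangle .$$

The first term is $-t\Pi'$. Since $L=RH\Omega H^*R$, we have $L'=-RL-LR$, so the second term, with its sign, is $v'$. Normalization gives $\sum_FE\|tFU+LF\|^2\le4\beta$. By Cauchy–Schwarz, the last term is at least $-2\sqrt{\xi\beta}$. ∎

### B. Proof of Lemma 2

*Step 1: a bound on $w$.* We show that

$$2w(t)\le te^{-t}+\tfrac1{50}\min(t^2,4). \tag{17}$$

We have $2w-te^{-t}=f_1/(tf_2)$, where

$$f_1=2(e^t-1-t)^2-t^2\big((t-1)e^t+1\big)=\sum_k\frac{a_kt^k}{k!},\qquad f_2=(t-1)e^{2t}+e^t=\sum_k\frac{d_kt^k}{k!}.$$

Here $d_k=(k-2)2^{k-1}+1\ge0$. Also $a_k=0$ for $k\le5$, and for $k\ge6$,

$$a_k=2^{k+1}-4(k+1)-k(k-1)(k-3)\le2^{k+1}.$$

By comparing coefficients, (17) follows once we know that, for $k\ge6$,

$$kd_{k-1}\ge12.5\,a_k\qquad\text{and}\qquad k(k-1)(k-2)d_{k-3}\ge50\,a_k .$$

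For $k\ge12$ we have $kd_{k-1}\ge k(k-3)2^{k-2}\ge13.5\cdot2^{k+1}$. For $k\ge9$ we have $k(k-1)(k-2)d_{k-3}\ge504\cdot4\cdot2^{k-4}=63\cdot2^{k+1}$. The table covers the remaining cases.

| $k$ | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| $a_k$ | 10 | 56 | 196 | 552 | 1374 | 3168 |
| $kd_{k-1}$ | 294 | 903 | 2568 | 6921 | 17930 | 45067 |
| $k(k-1)(k-2)d_{k-3}$ | 600 | 3570 | 16464 | | | |

*Step 2: reduction to $\Pi$.* Let $\lambda_j$ be the eigenvalues of $G$, and let $\Omega_{jk}$ be the entries of $\Omega$ in an orthonormal eigenbasis. Put $\pi_{jk}=1/((t+\lambda_j)(t+\lambda_k))$. Then

$$\Pi=E\sum_{j,k}|\Omega_{jk}|^2\pi_{jk},\qquad\beta=E\sum_{j,k}|\Omega_{jk}|^2(t^2+\lambda_j\lambda_k)\pi_{jk}^2 .$$

Clearly $\beta\le\Pi$. Moreover

$$(t^2+\lambda_j\lambda_k)\pi_{jk}^2=\pi_{jk}+t\pi_{jk}'+2t^2\pi_{jk}^2 .$$

Writing $r_j=1/(t+\lambda_j)$, we also have $\pi_{jk}''=2\pi_{jk}(r_j^2+r_jr_k+r_k^2)\ge6\pi_{jk}^2$. Hence $\beta\le\Pi+t\Pi'+t^2\Pi''/3$.

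Use this last bound with the first term of (17), and $\beta\le\Pi$ with the second. Integration by parts, justified by (9), gives

$$\int_0^\infty\big(te^{-t}\Pi-2w\beta\big)dt\ge\int_0^\infty\omega\Pi\,dt,\qquad\omega(t)=t^2\Big(1-\frac t3\Big)e^{-t}-\frac{\min(t^2,4)}{50}.$$

*Step 3: monotonicity.* Since $\pi_{jk}=\int_0^1(t+s\lambda_j+(1-s)\lambda_k)^{-2}ds$, we can write $\Pi(t)=\int(t+\ell)^{-2}d\varpi(\ell)$ for a positive measure $\varpi$ on $[0,\infty)$. Its mass is $\operatorname{tr}\Omega^2$, and its first moment is $E\operatorname{tr}(\Omega^2G)=2\operatorname{tr}\Omega^2$. The function $f(t)=(t+2)^2\Pi(t)$ therefore satisfies

$$f'(t)=2(t+2)\int\frac{\ell-2}{(t+\ell)^3}\,d\varpi\le2(t+2)\int\frac{\ell-2}{(t+2)^3}\,d\varpi=0 .$$

So $f$ is nonincreasing, and $f\ge f(\infty)=\operatorname{tr}\Omega^2$.

*Step 4: one sign change.* The function $\omega$ is positive on $(0,2]$, because $e^{-2}/3>1/50$. It is decreasing on $[2,3]$ and negative on $[3,\infty)$. So it changes sign exactly once, at some $t_*$, and $\omega(t)(f(t)-f(t_*))\ge0$ for all $t$. Hence

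$$\int_0^\infty\omega\Pi\,dt\ge f(t_*)\int_0^\infty\frac{\omega(t)}{(t+2)^2}\,dt .$$

By partial fractions, the last integral equals

$$\frac{16-44e^2E_1(2)}3-\frac{2(1-\ln2)}{25}.$$

With $E_1(2)=0.0489005\ldots$ [12, Table 5.1], this is $0.03384\ldots-0.02454\ldots>0.009$. ∎

### C. Proof of Lemma 3

We begin with the scaling argument, which is that of operator scaling [11]. Let $H$ be split, with $\det H$ not identically zero. If $|\det S_1|=|\det S_2|=1$ and $S_1J=JS_1$, then $S_1HS_2$ is split and has the same $|\det|$. Suppose that no such rescaling lowers $E\|H\|^2$. The matrix $D=E\,HH^*$ is positive definite and commutes with $J$. The choice $S_1=(\det D)^{1/(2n)}D^{-1/2}$, $S_2=I$ changes the energy from $\operatorname{tr}D$ to $n(\det D)^{1/n}$. By the arithmetic–geometric mean inequality, $D$ is a multiple of $I$. The same argument applies to $E\,H^*H$. So $H$ is a scalar multiple of a normalized matrix.

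Now let $H$ be as in the lemma. It suffices to treat $t>0$, since the case $t=0$ follows by monotonicity. Put $s=t^{1/3}$ and $\theta=t^{2/3}$. Let

$$\tilde H=H+\sqrt{s/n}\;\Xi,$$

where $\Xi$ is independent of $H$ and has i.i.d. $\mathcal{CN}(0,1)$ entries. The conjugate of such an entry has the same law, so $\tilde H$ is split.

We have $E\|S_1\tilde HS_2\|^2\ge\frac sn\|S_1\|^2\|S_2\|^2$ and $\|S_i\|^2\ge n$. So the minimum energy over all rescalings is attained. It is at most $n(1+s)$. Applying Proposition 1 to a multiple of the minimizer gives

$$E\ln|\det\tilde H|^2\le n\big(\psi(2)-\ln2+s\big). \tag{18}$$

For a lower bound, condition on $H$. By unitary invariance of $\Xi$, we may take $H={\rm diag}(\sqrt{\lambda_j})$, where exactly the last $k$ of the $\lambda_j$ are at most $\theta$. We use Jensen's formula in the following form. For a polynomial $c_0+\dots+c_du^d$, the mean of its log-modulus on $|u|=1$ is at least both $\ln|c_0|$ and $\ln|c_d|$.

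Multiplying the first $n-k$ rows of $\Xi$ by a phase $u$ does not change the law of $\Xi$. By the bound with $c_0$, setting these rows to zero can only lower $E_\Xi\ln|\det\tilde H|$. The matrix is then block triangular. Next multiply the last $k$ rows of $\Xi$ by a phase. By the bound with $c_k$, deleting the contribution of $H$ to the lower $k\times k$ block can again only lower the expectation.

A $k\times k$ standard complex Gaussian matrix has $E\ln|\det|^2=\sum_{j=1}^k\psi(j)$ [13]. This sum equals $k\psi(k+1)-k\ge k\ln(k/e)$. Therefore

$$E_\Xi\ln|\det\tilde H|^2\ge\sum_{\lambda_j>\theta}\ln\lambda_j+k\ln\frac{sk}{en},$$

where the last term is zero if $k=0$. On the other hand,

$$\ln\det(tI+H^*H)\le\sum_{\lambda_j>\theta}\ln\lambda_j+\frac{nt}\theta+k\ln(t+\theta).$$

Since $k\ln(ea/k)\le a$ for $a>0$, we conclude that

$$\ln\det(tI+H^*H)-E_\Xi\ln|\det\tilde H|^2\le n\Big(\frac t\theta+\frac{t+\theta}s\Big)\le3nt^{1/3}.$$

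Averaging over $H$ and adding (18) proves the lemma. ∎

### D. Proof of Lemma 4

Put $p_k=1-m_k\in[0,1]$. We use three elementary facts:

$$\sum_kp_k\le n,\qquad\frac{p_k}{m_k}\le\rho G_{kk},\qquad m_k\ln\frac1{m_k}\le p_k . \tag{19}$$

The first holds because $\operatorname{rank}G\le n$. The second follows from $m_k\ge1/(1+\rho G_{kk})$.

*Step 1: the $p_k$ are mostly near 0 or 1.* Let $\eta=\frac1n\sum_kE_h[p_km_k]$. Since $1-p_k^2\le2m_k$ and $\ln(1/m_k)\le\ln\rho+1/(\rho m_k)$, (19) gives

$$\ln\frac1{m_k}\le p_k^2\ln\rho+G_{kk}+2p_k .$$

Summing and averaging yields $\ln\rho-1\le(1-\eta)\ln\rho+3$. Hence $\eta\le4/\ln\rho$.

*Step 2: regularity on great circles.* Let $h,h'$ lie on the sphere with $\operatorname{Re}h^*h'=0$, and put $h_\theta=h\cos\theta+h'\sin\theta$. Let $\hat p_k(l)$ be the Fourier coefficients of $\theta\mapsto p_k(h_\theta)$. We claim that

$$\sum_k\sum_{l\in\mathbb Z}|l|\,|\hat p_k(l)|^2\le n . \tag{20}$$

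The argument is a form of Kronecker's finite-rank theorem for Hankel operators (see [14]). Let $\mathcal H$ be multiplication by $H(h_\theta)$ on vector-valued $L^2$ functions on the circle. Let $\mathcal P$ be the projection onto nonnegative frequencies. The matrix $H(h_\theta)$ has $n$ rows and contains only the frequencies $\pm1$. So the range of $\mathcal{PH}-\mathcal{HP}$ contains only the frequencies $0$ and $-1$, and its rank is at most $2n$.

For $\mathcal N=(I+\rho\mathcal H^*\mathcal H)^{-1}$, the commutator

$$[\mathcal P,\mathcal N]=-\rho\,\mathcal N[\mathcal P,\mathcal H^*\mathcal H]\mathcal N$$

therefore has rank at most $4n$. It equals $[\mathcal P-\frac12I,\mathcal N-\frac12I]$, so its operator norm is at most $1/2$. Its squared Hilbert–Schmidt norm is thus at most $n$. In the Fourier basis this squared norm is $\sum_l|l|\,\|\hat N(l)\|^2$, where $\hat N(l)$ are the Fourier coefficients of $(I+\rho G(h_\theta))^{-1}$. Keeping only the diagonal entries gives (20).

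*Step 3: the $p_k$ are nearly independent of $h$.* We use the familiar principle that a sharp transition between two values has large $H^{1/2}$ norm (compare [15]). Choose the great circle uniformly at random. For $i=1,2$ define

$$\mathcal D_i(\tau)=\frac1n\sum_kE\,|p_k(h_\tau)-p_k(h_0)|^i .$$

The law of $(h_\theta,h_{\theta+\tau})$ does not depend on $\theta$. By Parseval's identity and (20), $\mathcal D_2(\tau)=\sum_lc_l|e^{\mathrm il\tau}-1|^2$ with $c_l\ge0$ and $\sum_l|l|c_l\le1$. For $a\ge0$ we have $\sum_{j\ge0}2^j\min(4,a^24^{-j})\le8a$. Hence, for $\phi\in[0,\pi]$,

$$\sum_{j\ge0}2^j\mathcal D_2(2^{-j}\phi)\le8\pi .$$

For $a,b\in[0,1]$ we have $|a-b|\le(a-b)^2+a(1-a)+b(1-b)$. So $\mathcal D_1\le\mathcal D_2+2\eta$. By the triangle inequality,

$$\mathcal D_2(\phi)\le\mathcal D_1(\phi)\le2^j\mathcal D_1(2^{-j}\phi)\le2^j\mathcal D_2(2^{-j}\phi)+2^{j+1}\eta .$$

Average this over $j=0,\dots,q-1$, where $q=\lceil\log_2\ln\rho\rceil$. By Step 1,

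$$\mathcal D_2(\phi)\le\frac{8\pi+2^{q+1}\eta}q\le\frac{42}q .$$

Two independent uniform points of the sphere are distributed as $(h_0,h_\phi)$ for an independent random angle $\phi\in[0,\pi]$. It follows that $\frac1n\sum_k\operatorname{Var}_hp_k\le21/q$.

Let $\bar p_k=E_hp_k$. Let $\mathcal S$ index the $n$ largest values of $\bar p_k$, and let $a$ be the smallest of these $n$ values. By (19), $\sum_{k\in\mathcal S}(1-\bar p_k)\ge\sum_{k\notin\mathcal S}\bar p_k$. Therefore

$$\sum_{k\notin\mathcal S}\bar p_k\le a\sum_{k\in\mathcal S}(1-\bar p_k)+(1-a)\sum_{k\notin\mathcal S}\bar p_k\le\sum_k\bar p_k(1-\bar p_k).$$

The right side equals $\sum_k\operatorname{Var}_hp_k+n\eta$. Hence

$$\frac1n\sum_{k\notin\mathcal S}\bar p_k\le\frac{25}{\log_2\ln\rho}. \tag{21}$$

*Step 4: removing the other symbols.* Fix $h$ and put $\Lambda=\epsilon\rho\ge1$. For $k\notin\mathcal S$, use (19) and $\ln u\le u-1$ with $u=\epsilon/(\rho m_k)$:

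$$\ln\frac1{m_k}\le p_k\ln\frac1{m_k}+p_k\le p_k\ln\frac\rho\epsilon+\epsilon G_{kk}.$$

For $k\in\mathcal S$, let $m_k'=[(\Lambda I+\rho G_{\mathcal S})^{-1}]_{kk}$. Clearly $m_k'\le1/\Lambda$. Also $m_k'\le m_k$, because deleting interfering symbols cannot increase the error and $\Lambda\ge1$. By concavity of the logarithm on $[1/\Lambda,1]$,

$$\ln\frac{m_k}{m_k'}\ge\max\{0,\ln(\Lambda m_k)\}\ge\Big(m_k-\frac1\Lambda\Big)\ln\Lambda .$$

Hadamard's inequality gives $-\sum_{k\in\mathcal S}\ln m_k'\le\ln\det(\Lambda I+\rho G_{\mathcal S})$. By (19), $\sum_{k\in\mathcal S}m_k\ge\sum_{k\notin\mathcal S}p_k$. Combining these bounds,

$$nI_{\rm sym}\le\ln\det(\Lambda I+\rho G_{\mathcal S})+\frac{n\ln\Lambda}\Lambda+\epsilon\operatorname{tr}G+2\ln\frac1\epsilon\sum_{k\notin\mathcal S}p_k .$$

Averaging over $h$ and using (21) proves the lemma. ∎
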